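# Lower Bounds on the Discrete Newton's Algorithm in a Prescribed Search Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete Newton's algorithm solves line search in a submodular polyhedron on $n$ elements in $O(n^2)$ iterations. We ask which search directions are hard. Let $N(a)$ be the largest number of iterations in direction $a$, over all submodular functions. Let $\kappa$ be the minimum of $k+H/n$ over all ways to delete $k$ entries of $a$ and leave a multiple of an integer vector of $\ell_1$-norm $H$. For every direction with nonnegative sum and a constant fraction of entries of each sign, we prove that $N(a)$ is at least $n\kappa$, up to factors logarithmic in $\kappa$. For all directions we prove $N(a)=O(n(\kappa+1)^7)$. Within the first class, the algorithm is therefore linear exactly when $\kappa$ is bounded. The entries $1$ and $-\sqrt2$ already allow quadratically many iterations, which corrects a lemma of Artemova and Yu. The lower bounds use directed cut functions and the standard initialization.

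## 1 Introduction

We begin with the facts about submodular functions that we need. We then recall the algorithm and state how its number of iterations depends on the direction. Logarithms are to base 2.

### 1.1 Submodular Functions and Ring Families

Let $V=[n]$. A function $f:2^V\to\mathbb R$ is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$. For example, take a digraph on $V\cup\{\bot\}$ with nonnegative arc weights, and let $f(S)$ be the weight of the arcs leaving $S\subseteq V$. We call this a *directed cut function*. For $a\in\mathbb R^V$ we write $a(S)=\sum_{j\in S}a_j$, and $a|_S$ for the restriction of $a$ to $S$.

A *ring family* is a family of sets closed under union and intersection. We use Birkhoff's description of ring families [3] in the following form. Fix $X\subseteq V$. A set $S\subseteq V$ *separates* a pair $(x,y)\in(X\cup\{\top\})\times(X\cup\{\bot\})$ if $x\in S\cup\{\top\}$ and $y\notin S$.

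**Lemma 1.** *Suppose that each pair $(x,y)$ separated by $S$ is also separated by a set $T_{xy}$. Then $T=\bigcup_x\bigcap_yT_{xy}$, taken over these pairs, satisfies $T\cap X=S\cap X$.*

*Proof.* Each $x\in S\cap X$ lies in its own intersection, and each $y\in X\setminus S$ lies in none of them. □

### 1.2 Submodular Line Search in a Prescribed Direction

Let $f\ge0$ be submodular, and let $a\in\mathbb R^V$ have a positive entry. The line search problem asks for the largest $\delta$ such that $\delta a(S)\le f(S)$ for all $S\subseteq V$.

The *discrete Newton's algorithm* starts from the standard value $\delta_1=\min_{a_j>0}f(\{j\})/a_j$. Iteration $i$ finds a minimizer $S_i$ of $k_i=f-\delta_ia$. Put $h_i=k_i(S_i)$ and $g_i=a(S_i)$. If $h_i=0$, the algorithm stops. Otherwise $h_i<0<g_i$, and it sets
$$\delta_{i+1}=f(S_i)/g_i=\delta_i-|h_i|/g_i .$$

**Lemma 2** ([7])**.** *The algorithm stops after $O(n^2)$ iterations. Whenever $h_{i+1}<0$, we have $h_{i+1}/h_i+g_{i+1}/g_i\le1$, and in particular $g_{i+1}<g_i$.*

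**Problem 3.** *Given $a$, determine $N(a)$, the largest number of iterations over all nonnegative submodular $f$ and all choices of minimizers.*

For $a\ge0$ the minimizers are nested on the support of $a$, so $N(a)\le n+1$ [13, 1]. Goemans, Gupta and Jaillet [7] proved the general quadratic bound, and Dadush, Koh, Natura and Végh [5] proved one for an accelerated variant. Gupta and Zhu [9] give a weakly polynomial algorithm for integer data and survey the current bounds.

The closest work is that of Artemova and Yu [1]. They obtain $n+1$ iterations from a relaxed initial value, and they look for conditions that are necessary for a superlinear count. Their Lemma 18 says that the count is $O(n)$ if the entries of $a$ do not depend on $n$. Its proof counts the possible values of $g_i$, and it is valid when the entries have rational ratios. We show that the statement fails without that assumption. Our main result is a converse to the repaired lemma. To our knowledge, no earlier lower bound applies to an arbitrary prescribed direction.

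### 1.3 Results

Throughout, $a$ has $p$ positive and $q$ negative entries, and $\mu=\min\{p,q\}$. We put $\lambda(x)=\log(x+4)\log\log(x+4)$.

**Definition 4.** *The* height *$H(a)$ is the least $\ell_1$-norm of an integer vector that is a positive multiple of $a$. It is $\infty$ if there is no such vector, and $0$ for the empty vector. For $m>0$, let*
$$R_m(a)=\min_{X\subseteq V}\big(m|X|+H(a|_{V\setminus X})\big),\qquad \kappa(a)=R_n(a)/n .$$

Thus $R_m$ is the height when entries may be deleted at a price of $m$ each. Deleting one entry lowers $R_m$ by at most $m$. The definition also gives
$$\min\{m,1\}(p+q)\le R_m\le m(p+q),\qquad R_m\le R_{m'}\le \frac{m'}{m}R_m\quad\text{for } m\le m'. \tag{1}$$

**Theorem 5.** *There is an absolute constant $c>0$ such that every $a\in\mathbb R^n$ with $a(V)\ge0$ and $\mu\ge2$ satisfies*
$$N(a)\ge c\,R_{\mu/\lambda(n)}(a).$$

The condition $a(V)\ge0$ holds, for instance, for any direction between two points of a base polytope. Lemma 14 reduces every direction to this case.

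For $\eta>0$, call $a$ *$\eta$-balanced* if $a(V)\ge0$ and $\mu\ge\eta n$.

**Theorem 6.** *For every $\eta$-balanced $a\in\mathbb R^n$, with $\kappa=\kappa(a)$,*
$$c_\eta\,\frac{n\kappa}{\lambda(\kappa)}\le N(a)\le C\,n(\kappa+1)^7 .$$
*Here $c_\eta>0$ depends only on $\eta$. The constant $C$ is absolute, and the upper bound holds for all directions.*

**Corollary 7.** *Fix $\eta>0$.*

*(a) A family of $\eta$-balanced directions has $N(a)=O(n)$ if and only if deleting $O(1)$ entries from each leaves a vector of height $O(n)$.*

*(b) Let $a\in\mathbb Z^n$ be $\eta$-balanced with $\|a\|_\infty\le n/\lambda(n)$. Suppose that every integer $d\ge2$ fails to divide at least $\eta n$ entries. Then $N(a)=\Theta_\eta(\|a\|_1)$.*

All of our lower bounds are attained by directed cut functions, however ties between minimizers are broken.

### 1.4 Outline

Section 2 reduces lower bounds to a question about partial sums and settles the case of entries from a fixed set. Section 3 treats arbitrary directions, first from above and then from below. Section 4 lists what remains open.

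## 2 Vectors $a$ With Entries From a Fixed Set

### 2.1 A Counting Upper Bound

The argument of [1, Lemma 18] proves the following.

**Lemma 8.** *$N(a)\le H(a)+1$.*

*Proof.* Scaling $a$ does not change $N(a)$, so we may take $a$ integral with $\|a\|_1=H(a)$. Before the last iteration, the $g_i$ are distinct integers in $[1,H(a)]$. □

### 2.2 A Lower Bound From Grids

**Definition 9.** *A* grid *for $a$ consists of pairwise disjoint sets $P_1,\dots,P_s,Q_1,\dots,Q_t$, called* blocks*, with $a(P_i)>0>a(Q_j)$. Its* values *are*
$$a(P_1\cup\dots\cup P_i)+a(Q_1\cup\dots\cup Q_j),\qquad 0\le i\le s,\quad 0\le j\le t .$$
*Let $D(a)$ be the largest number of distinct values of a grid for $a$.*

A block may contain entries of both signs. Note that $D(-a)=D(a)$.

**Lemma 10.** *Let $a(V)\ge0$, and let $a'$ be obtained from $a$ by deleting two positive entries. There is a directed cut function on which every run in direction $a$ takes more than $D(a')/2$ iterations.*

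The sublevel sets of $a$ on a grid are nested ring families. We give them geometrically decreasing weights, so that the algorithm cannot skip one. The link between chains of ring families and geometric growth comes from [7].

*Proof.* Let $Z_0$ consist of the two deleted elements, and take an optimal grid for $a'$. We consider sets of the form $Z\cup P_1\cup\dots\cup P_i\cup Q_1\cup\dots\cup Q_j$ in two ways.

In the first, $Z=Z_0$. In the second, $Z$ is the complement in $V$ of all the blocks, and both lists of blocks are reversed. A grid value $x$ yields a set with sum $a(Z_0)+x$ in the first way, and a set with sum $a(V)-x$ in the second. At least one of these sums is positive. So in one of the two ways, the sets have distinct positive sums $v_1>\dots>v_d$ with $d\ge D(a')/2$. Let $\mathcal L$ consist of $\emptyset$ and all the sets formed in that way. It contains no singleton.

The family $\mathcal L$ is a ring family. If $S,T\in\mathcal L$ are incomparable, then one has more positive blocks and fewer negative blocks than the other. Hence $a(S\cup T)$ and $a(S\cap T)$ lie between $a(S)$ and $a(T)$. It follows that
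$$\mathcal L_i=\{S\in\mathcal L: a(S)\le v_i\},\qquad 1\le i\le d,$$
is also a ring family. Put $\mathcal L_0=2^V$. The *level* of $S$ is the largest $i$ with $S\in\mathcal L_i$.

Take $X=V$ in Section 1.1. Let $c_i(S)$ count the pairs that are separated by $S$ and by no member of $\mathcal L_i$. Since $\emptyset\in\mathcal L_i$, no such pair involves $\top$, so $c_i$ is a directed cut function. By Lemma 1, it vanishes exactly on $\mathcal L_i$. Define the directed cut function
$$f(S)=\sum_{i=1}^d\varepsilon^ic_i(S)+\varepsilon^{d+1}|S| .$$
As $\varepsilon\to0$, a nonempty set of level $i$ has $f(S)=\Theta(\varepsilon^{i+1})$.

Let $\delta=f(S)/a(S)$, where $a(S)>0$ and $S$ has level $i<d$. Then $\delta=\Theta(\varepsilon^{i+1})$. On a member of $\mathcal L$ with sum $v_{i+1}$, the function $f-\delta a$ equals $-\delta v_{i+1}(1-O(\varepsilon))$. On any set of level at least $i+2$, it is at least $-\delta v_{i+2}$. There are finitely many $S$, so we can fix $\varepsilon$ such that in every such case the minimum is negative and all minimizers have level at most $i+1$.

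The value $\delta_1$ comes from a singleton, which has level 0. By induction, for each $j\le d$ we have $h_j<0$, and $S_j$ has level at most $j$. So there are more than $d$ iterations. □

Using singletons as blocks, and counting only the values with $i=0$ or $j=0$, we get
$$N(a)\ge (p+q-1)/2\qquad\text{if } a(V)\ge0 \text{ and } p\ge2. \tag{2}$$

**Theorem 11.** *Let $\mathcal A\subset\mathbb R$ be a fixed finite set containing a positive number. If $\mathcal A$ contains a positive and a negative number whose ratio is irrational, then the worst case of $N(a)$ over directions $a\in\mathcal A^n$ is $\Theta(n^2)$. Otherwise it is $\Theta(n)$.*

*Proof.* In the first case, use only these two numbers, with $p,q=\Theta(n)$ and $a(V)\ge0$. Singleton blocks give $D(a')\ge(p-1)(q+1)$, so Lemmas 10 and 2 apply.

In the second case, either $\mathcal A$ has no negative element, or all of its nonzero elements have rational ratios. The upper bound is then $n+1$, or $O(n)$ by Lemma 8, respectively. The lower bound is (2) for a constant positive direction. □

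In particular, $\mathcal A=\{1,-\sqrt2\}$ is a counterexample to [1, Lemma 18] as stated.

## 3 Arbitrary Vectors $a$

### 3.1 An Upper Bound With Exceptional Entries

A set $X$ of exceptional entries can multiply the number of possible values of $g_i$ by $2^{|X|}$. Its effect on the number of iterations is only polynomial.

**Theorem 12.** *For every direction $a$ and every $X\subseteq V$,*
$$N(a)=O\big((|X|+1)^6\,(H(a|_{V\setminus X})+1)\big).$$

We adapt the ring family argument of [7] so that it tracks only pairs in $X$. We also need a lemma of Goemans.

**Lemma 13** ([12]; see [5, Lemma 3.5])**.** *Let $c\in\mathbb R^m$ and $x_1,\dots,x_r\in\{-1,0,1\}^m$. If $0<c^\top x_{i+1}\le\frac12c^\top x_i$ for all $i<r$, then $r=O(m\log(m+1))$.*

*Proof of Theorem 12.* We may assume that $H=H(a|_{V\setminus X})$ is finite. Scale $a$ so that $a|_{V\setminus X}$ is integral with $\ell_1$-norm $H$. Put $\xi=|X|+2$, and let $\pi=(|X|+1)^2$ be the number of pairs in Section 1.1. We ignore the last iteration. For each integer power $G$ of $4/3$, the iterations with $3G/4<g_i\le G$ form a *phase*.

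*Step 1: thinning a phase.* Fix a nonempty phase, and let $j$ be its last iteration. By Lemma 2, $|h_{i+1}|\le|h_i|/4$ inside the phase. The function $\rho=k_j-h_j$ is nonnegative and submodular. Hence both $\rho(Y\cup Y')$ and $\rho(Y\cap Y')$ are at most $\rho(Y)+\rho(Y')$. We have $\rho(S_j)=0$. For $i<j$ in the phase,
$$\rho(S_i)=g_i(\delta_{i+1}-\delta_j)+|h_j|=\sum_{l=i+1}^{j-1}\frac{g_i}{g_l}|h_l|+|h_j| ,$$
and so $|h_{i+1}|\le\rho(S_i)\le2|h_{i+1}|$.

Let $s$ be the least integer with $4^s>2\pi$, and keep every $s$-th iteration of the phase. For kept iterations $i<l$ we then have $\rho(S_l)<\rho(S_i)/\pi$.

Suppose that $T$ is given by an expression in unions and intersections with at most $\pi$ occurrences of sets $S_l$, all kept and later than the kept iteration $i$. Then $\rho(T)<\rho(S_i)$. The inequality $k_i(T)\ge k_i(S_i)$ can be written as
$$(\delta_i-\delta_j)(g_i-a(T))\ge\rho(S_i)-\rho(T).$$
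Therefore
$$a(T)<g_i. \tag{3}$$

*Step 2: the length of a phase.* Renumber the kept iterations $1,\dots,r$. If $S_i$ separates a pair $e$, let $l(i,e)$ be the next index whose set separates $e$. Call $i$ *final* if $l(i,e)$ fails to exist for some such $e$. There are at most $\pi$ final indices, and $r$ is one of them. So the other indices form at most $\pi$ maximal intervals. Let $[b,c]$ be one of these intervals.

Every pair separated by $S_b$ is separated by some $S_l$ with $l>c$, as we see by iterating $l(\cdot,e)$. From these sets, Lemma 1 builds $T$ with $T\cap X=S_b\cap X$. By (3), $g_b-H\le a(T)<g_c$. Hence
$$g_b-g_c\le\Delta:=\min\{H,G\}.$$

Now take $i\in[b,c]$, and apply Lemma 1 to $S_i$ and the sets $S_{l(i,e)}$. Write $d(Y)=g_i-a(Y)$. The resulting set $T$ agrees with $S_i$ on $X$, so $d(T)$ is an integer. By (3), $d(T)\ge1$.

At each operation in the expression for $T$, with operands $Y$ and $Y'$, we have
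$$d(Y\cup Y')+d(Y\cap Y')=d(Y)+d(Y').$$
Both terms on the left are positive by (3). Therefore $d(T)\le\sum_e d(S_{l(i,e)})$, which gives
$$1\le\sum_{e\text{ separated by }S_i}\min\{1,\;g_i-g_{l(i,e)}\}.$$
Sum this over $i\in[b,c]$. For a fixed $e$, the last term is at most 1, and the others are bounded by a telescoping sum that is at most $\Delta$. So the interval has at most $\pi(\Delta+1)$ indices. The phase therefore has at most
$$s\big(\pi+\pi^2(\Delta+1)\big)=O\big((\Delta+1)\,\xi^4\log\xi\big)$$
iterations.

*Step 3: summing over phases.* We bound the sum of $\Delta+1$ over the nonempty phases, in three ranges.

- If $G\ge8(H+1)$, then $a(S_i\cap X)\in[5G/8,9G/8]$. Take one iteration from every fifth such phase and apply Lemma 13 to $a|_X$. There are $O(\xi\log\xi)$ such phases, and each contributes at most $H+1$.
- The phases with $1<G<8(H+1)$ contribute $O(H+1)$ in total, by a geometric sum.
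- If $G\le1$, then $g_i$ is a sum of fractional parts of entries in $X$, plus an integer in $[-|X|,1]$. Apply Lemma 13 in the same way to the vector of these fractional parts together with $|X|+1$ ones. There are $O(\xi\log\xi)$ such phases, and each contributes at most 2.

The number of iterations is thus $O((H+1)\xi^5\log^2\xi)$. □

Taking the set $X$ that defines $\kappa(a)$ proves the upper bound in Theorem 6.

### 3.2 Lower Bounds

We first explain why it is enough to study directions with nonnegative sum.

**Lemma 14.** *$N(a)$ is the maximum of $N(a|_U)$ over the sets $U$ that contain all positive entries and satisfy $a(U)>0$.*

*Proof.* A run for a function $f$ on $U$ is also a run for $S\mapsto f(S\cap U)$ on $V$. So $N(a)\ge N(a|_U)$.

Conversely, take a run on $V$ with $t$ iterations, and let $Y_i=S_i\cup\dots\cup S_{t-1}$. We show by downward induction that $k_i(Y_i)<0$, which implies $a(Y_i)>0$. This is clear for $i=t-1$. For smaller $i$, submodularity and the minimality of $S_i$ give
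$$k_i(Y_i)\le k_i(Y_{i+1})\le k_{i+1}(Y_{i+1})<0 .$$
Let $U$ consist of $Y_1$ and all positive entries. Then $a(U)>0$, and the restriction of $f$ to $U$ has a run with the same values $\delta_i$. □

By Lemma 10, it remains to find a grid with many values. Having many subset sums, as studied for example in [4], is not enough. A vector with $\lceil2\log n\rceil$ generic entries and all other entries $\pm1$ has at least $n^2$ subset sums, yet $N(a)=O(n\log^6n)$ by Theorem 12.

Our plan is to give the positive blocks a common sum $\alpha$. The grid values are then translates of one arithmetic progression. We order the negative blocks so that many translates are either far apart or different modulo $\alpha$.

#### 3.2.1 Disjoint Sets With Equal Sums

A *sunflower* is a family of sets whose pairwise intersections are all equal. The use of sunflowers to find progressions among subset sums is due to Erdős and Sárközy [6].

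**Theorem 15** ([2])**.** *There is a constant $C_1\ge4$ such that, for all integers $r,t\ge2$, any $(C_1r\log t)^t$ or more distinct $t$-element sets include a sunflower with $r$ members.*

**Lemma 16.** *Let $W\subseteq V$ be the set of entries of one sign, let $w=|W|$, and let $w'\ge1$ be the number of entries of the opposite sign. Let $K\ge1$ and $t\ge2$ be integers with*
$$2Kt\le w,\qquad 2^t\ge4tK^2w'/w. \tag{4}$$
*Then either $D(a)\ge Kw'/2$, or $W$ contains $\lfloor w/(4C_1t\log t)\rfloor$ disjoint nonempty sets of at most $t$ elements, all with the same sum.*

*Proof.* By symmetry, let $W$ be the positive entries.

Suppose first that for some $W'\subseteq W$ with $|W'|\ge w/2$, the $t$-subsets of $W'$ have at most $2^t$ distinct sums. Then at least $\binom{|W'|}{t}2^{-t}\ge(w/(4t))^t$ of them share a sum. Apply Theorem 15 to these, and remove the common intersection from the members of the sunflower. This gives the second alternative, which is trivial if it asks for fewer than two sets.

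Now suppose that every such $W'$ has more than $2^t$ sums. Put $v=\lfloor w/(2Kt)\rfloor\ge w/(4Kt)$, and consider any $W''\subseteq W$ with $|W''|\ge w/2+vt$. Let $\sigma_j$ be the sum of its $j$ largest entries. For $0\le i<v$, take its $it$ largest entries together with any $t$ others. This gives more than $2^t$ sums in $(\sigma_{it},\sigma_{(i+1)t}]$. So the nonempty subsets of $W''$ with at most $vt$ elements have at least $v2^t\ge Kw'$ distinct sums.

Use the negative entries as singleton blocks, and let $A$ be the set of their $w'+1$ partial sums. We choose up to $K$ positive blocks in turn, each with at most $vt$ elements. Since $Kvt\le w/2$, at least $w/2+vt$ elements are unused before each choice. So the next block can add any one of at least $Kw'$ different translates of $A$ to the current set $Z$ of values.

The intersections of these translates with $Z$ have total size at most $|A||Z|$. While $|Z|<Kw'/2$, some choice therefore adds more than $|A|/2$ new values. After at most $K$ choices we have $|Z|\ge Kw'/2$. □

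#### 3.2.2 Distinct Partial Sums in an Abelian Group

Ordering a *set* of group elements so that its partial sums are distinct is Graham's rearrangement problem; see [10]. Our terms may repeat, so small subgroups become an obstruction. We show that, up to constant factors, they are the only one. We use the standard device of splitting a sequence into sets of distinct terms (see [8]) and applying Kneser's theorem.

**Theorem 17** (Kneser; see [11])**.** *Let $A_0,\dots,A_r$ be finite nonempty subsets of an abelian group, and let $J$ be the stabilizer of their sum. Then $|A_0+\dots+A_r|\ge|J|+\sum_{i}(|A_i+J|-|J|)$.*

Partial sums always include the empty sum.

**Lemma 18.** *Let $\ell\ge1$ be an integer, and let $W$ be a finite multiset in an abelian group. Suppose that every subgroup of order less than $2\ell$ misses at least $12\ell$ terms of $W$. Then some sequence of at most $12\ell$ terms of $W$ has at least $\ell$ distinct partial sums.*

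*Proof.* We use a classical fact: if finitely many elements generate a group of order at least $s$, then some sequence of $s-1$ of them, with repetitions allowed, has $s$ distinct partial sums. This is clear if a generator has infinite order. Otherwise, suppose that a sequence $\omega$ visits every element of a subgroup exactly once. With the right number of copies, $\omega,x,\omega,x,\dots,\omega$ does the same for the subgroup obtained by adjoining $x$. Adjoin all the generators in this way and take an initial segment.

We build the required sequence in rounds. Let $Z$ be its set of partial sums. We maintain that its length is at most $8|Z|$, and we stop once $|Z|\ge\ell$.

At the start of a round, let $J_s$ be the subgroup generated by the values that occur at least $2s-1$ times among the unused terms. Take the largest $s\in\{1,\dots,\ell\}$ with $|J_s|\ge s$. By the fact above, we can set aside a *run* of $s-1$ unused terms whose partial sums form a set $Y$ of size $s$. If $s=\ell$, append the run and stop.

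Otherwise $J_{s+1}$ has order at most $s$. Each of its generators still has at least $s+2$ available copies. So every element of $J_{s+1}$ is a sum of fewer than $s$ available terms from $J_{s+1}$.

Each value outside $J_{s+1}$ occurs at most $2s$ times among the available terms. Distribute those terms into sets $U_1,\dots,U_{2s}$ with no repeated value in any set, and add $0$ to each set. Every element of
$$\Sigma=J_{s+1}+U_1+\dots+U_{2s}$$
is a sum of fewer than $3s$ available terms. The stabilizer $J$ of $\Sigma$ contains $J_{s+1}$. Since $U_i+J\supseteq U_i\cup J$, Theorem 17 gives
$$|\Sigma|\ge|J|+\sum_i|U_i\setminus J| .$$
The last sum counts the available terms outside $J$. If $|J|<2\ell$, there are at least $12\ell-8\ell-\ell$ of them. So $|\Sigma|\ge2\ell$ in either case.

Let $z$ be the total of the current sequence. Then
$$\sum_{\sigma\in\Sigma}|(z+\sigma+Y)\cap Z|\le s|Z|<s\ell ,$$
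so some $\sigma$ gives an intersection of size less than $s/2$. Append terms that sum to $\sigma$, followed by the run. This adds fewer than $4s$ terms and more than $s/2$ new partial sums, so the invariant is preserved. The final length is at most $8\ell+4\ell$. □

#### 3.2.3 From Equal Sums to a Large Grid

**Lemma 19.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $m\ge1$ and $t\ge2$ be integers. Suppose that the positive entries contain $2m$ disjoint nonempty sets of at most $t$ elements with equal sums, and that the negative entries do too. If $R_m(a)\ge C_0mt\log t$, then $D(a)\ge c_0R_m(a)$.*

The entries that make $R_m(a)$ large may have either sign and very different sizes. We mix them at random into negative blocks, and then order the blocks by Lemma 18.

*Proof.* Put $k=\lfloor R_m(a)/(3m)\rfloor$ and $r=\lfloor2^{-15}k\rfloor$. By taking $C_0$ large, we may assume that $r$ and $k/(t\log t)$ exceed any given constant.

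By (1), at least $k$ entries are nonzero. Let $\theta>0$ be the $k$-th largest absolute value of an entry, and put
$$b_j=\min\{|a_j|,\theta\},\qquad \Lambda=\sum_jb_j\ge k\theta,\qquad \gamma=\frac{\Lambda}{16r}.$$
Replacing $a$ by $-a$ if necessary, assume that the negative entries contribute at least half of $\Lambda$. Let $F_1,\dots,F_{2m}$ be the given sets of positive entries, with common sum $\alpha$. Define
$$\mathcal U=\{\alpha/d:\ d\in\{1,\dots,r\},\ \alpha/d\ge\gamma/(4m)\}.$$

For $u\in\mathcal U$, let $E_u=\{j:|a_j|\le\theta,\ a_j\notin u\mathbb Z\}$. Delete $E_u$ and the fewer than $k$ entries with $|a_j|>\theta$. What remains has height at most $\Lambda/u\le64rm$. Hence
$$3km\le R_m(a)\le m(|E_u|+k+64r),$$
and so $|E_u|\ge k$. Shrink each $E_u$ to exactly $k$ elements.

*Step 1: random blocks.* Make the following choices independently.

- *Reserve* each set $F_i$, with all its elements, with probability $1/2$.
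- Give each element of $V$ a uniformly random *label* in $[r]$.
- *Activate* each negative entry with probability $1/2$, and each entry in $(0,\theta]$ with probability $1/4$.

Let $B_i$ be the set of active, unreserved elements with label $i$. Call $B_i$ *good* if $a(B_i)\le-\gamma$.

Condition on the reservations. Let $Z_i$ be the sum of $b_j$ over the negative entries of $B_i$, minus the sum of $b_j$ over its positive entries. Then $Z_i\le-a(B_i)$. Moreover, $Z_i$ is a sum of independent variables, with
$$\mathbb E Z_i\ge\frac{\Lambda}{4r}-\frac{\Lambda}{8r}=2\gamma,\qquad \operatorname{Var}Z_i\le\frac{\theta\Lambda}{2r}\le\frac{\Lambda^2}{2rk}.$$
By Chebyshev's inequality, $B_i$ fails to be good with probability at most $128r/k\le2^{-8}$. By Markov's inequality, more than $r/32$ blocks fail with probability at most $1/8$.

Next fix $u\in\mathcal U$, and expose the three kinds of choices in order.

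1. Each $F_i$ contains at most $t$ elements of $E_u$. By Hoeffding's inequality, at least $k/4$ elements of $E_u$ are unreserved, except with probability at most $e^{-k/(8t)}$.
2. Given this, those elements receive at least $r/2$ distinct labels, except with probability at most $2^r2^{-k/4}$.
3. For each such label $i$, fix one of those elements with label $i$. Whatever the other activations are, at most one of its two states gives $a(B_i)\in u\mathbb Z$. So $a(B_i)\notin u\mathbb Z$ with probability at least $1/4$, independently for different labels. By Hoeffding's inequality, this occurs for at least $r/16$ labels, except with probability at most $e^{-r/128}$.

The total probability of all these failures, over all $u\in\mathcal U$, is at most
$$\tfrac18+r\big(e^{-k/(8t)}+2^{r-k/4}+e^{-r/128}\big).$$
This is less than $1/2$ for large $C_0$, since $r\le k$ and $k/(t\log t)$ is large. At least $m$ sets are reserved with probability at least $1/2$.

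Put $r_0=r/32$. We can now fix an outcome with at least $m$ reserved sets and at least $r_0$ good blocks, such that
$$\text{for each } u\in\mathcal U,\text{ at least } r_0 \text{ good blocks have } a(B_i)\notin u\mathbb Z. \tag{5}$$

*Step 2: ordering the blocks.* Use $m$ reserved sets as the positive blocks of a grid. Their partial sums form $A=\{0,\alpha,\dots,m\alpha\}$. Put
$$\ell=\min\{\lceil m\alpha/\gamma\rceil,\ \lfloor r_0/14\rfloor\}.$$
We list good blocks in $\lfloor r_0/(14\ell)\rfloor\ge1$ rounds, using at most $14\ell$ blocks in each. By (5), at the start of any round and for each $u\in\mathcal U$, at least $14\ell$ unused good blocks have sums outside $u\mathbb Z$.

Suppose that $\ell\ge2$. Then $m\alpha/\gamma>1$, so $\ell<2m\alpha/\gamma$. The only subgroup of $\mathbb R/\alpha\mathbb Z$ of order $d$ is $(\alpha/d)\mathbb Z/\alpha\mathbb Z$, and for $d<2\ell$ we have $\alpha/d\in\mathcal U$. So Lemma 18 applies to the sums of the unused good blocks modulo $\alpha$. We append the at most $12\ell$ blocks that it provides. Along this stretch of the list, we *mark* $\ell$ partial sums that are distinct modulo $\alpha$.

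If $\ell=1$, we simply mark the current partial sum. In both cases, we end the round by appending any $\ell+1$ further good blocks.

The translates $y+A$, for marked $y$, are pairwise disjoint. Within a round, they lie in different classes modulo $\alpha$. If there is more than one round, then $\ell=\lceil m\alpha/\gamma\rceil$, so marks from different rounds differ by at least $(\ell+1)\gamma>m\alpha$.

There are $\ell\lfloor r_0/(14\ell)\rfloor\ge r_0/28$ marks. Hence $D(a)\ge mr_0/28=\Omega(R_m(a))$. □

#### 3.2.4 Proofs of the Main Results

*Proof of Theorem 5 and of the lower bound in Theorem 6.* Let $x=n$ for Theorem 5 and $x=\kappa$ for Theorem 6. Note that $\kappa\le n$. Put
$$t=\lceil2\log(x+4)\rceil,\qquad C_2=\max\{16C_1,C_0\},\qquad m=\Big\lfloor\frac{\mu}{C_2t\log t}\Big\rfloor .$$
Then $t\log t=\Theta(\lambda(x))$.

If $m=0$, then $\mu=O(\lambda(n))$. Theorem 5 follows from (1) and (2). Theorem 6 is trivial in this case, because $n=O_\eta(1)$.

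So assume that $m\ge1$, in which case $m=\Theta(\mu/\lambda(x))$. Delete two positive entries to obtain $a'$. This keeps at least half of the entries of each sign.

We will apply Lemma 16 to both signs of $a'$. Suppose that its second alternative holds both times. Then each sign supplies $2m$ sets with equal sums. Also $R_m(a')\ge\mu\ge C_0mt\log t$ by (1). Lemmas 19 and 10 give $N(a)=\Omega(R_m(a'))$. Since $R_m(a)\le R_m(a')+2m\le3R_m(a')$, we obtain
$$N(a)=\Omega(R_m(a)). \tag{6}$$
If instead the first alternative holds for some sign, then Lemma 10 gives $N(a)\ge Kw'/4$. It remains to choose $K$.

For Theorem 5, take $K=\lfloor w/(2t)\rfloor\ge1$. Then $4tK^2w'/w\le n^2\le2^t$, so (4) holds. Also
$$Kw'=\Omega(pq/t)=\Omega(m(p+q)).$$
By (1), the bound (6) therefore holds under either alternative. By (1) again, $R_m(a)=\Theta(R_{\mu/\lambda(n)}(a))$.

For Theorem 6, take $K=\lfloor\eta\kappa/(4t)\rfloor$. If $K=0$, then $\kappa=O_\eta(1)$ and (2) suffices. Otherwise, since $w\ge\eta n/2$, we have $2Kt\le w$ and
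$$4tK^2w'/w\le2\kappa K\le\kappa^2\le2^t ,$$
so (4) holds. The first alternative gives $N(a)=\Omega_\eta(n\kappa/t)$, which is enough. In the remaining case, (6) and (1) give $N(a)=\Omega(m\kappa)=\Omega_\eta(n\kappa/\lambda(\kappa))$. □

*Proof of Corollary 7.* By Theorem 6, $N(a)/n$ is bounded on the family exactly when $\kappa$ is. This is (a).

For (b), the upper bound is Lemma 8. For the lower bound we may assume that $n$ is large. Let $m=\mu/\lambda(n)\ge\eta\|a\|_\infty$, and let $X\subseteq V$. If $|X|\ge\eta n$, then $m|X|\ge\eta^2\|a\|_1$. Otherwise the entries outside $X$ have greatest common divisor 1, so $m|X|+H(a|_{V\setminus X})\ge\eta\|a\|_1$. Thus $R_m(a)\ge\eta^2\|a\|_1$, and Theorem 5 applies. □

#### 3.2.5 Tightness

The directions in Corollary 7(b) satisfy $\eta^2\|a\|_1\le n\kappa\le\|a\|_1$, so they have $N(a)=\Theta_\eta(n\kappa)$. On these directions Theorem 5 is tight up to a constant, and the lower bound of Theorem 6 loses only the factor $\lambda(\kappa)$.

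The exponent 7 in Theorem 6 cannot be lowered below 2. Let $n$ be even, and let $M\ge2$ be an integer with $M^2\le n/2$. Take $n/2$ entries equal to $M+1$, then $n/2-M$ entries equal to $-M$, and $M$ entries equal to $-\sqrt2$. This direction is $\frac12$-balanced, and $\kappa\le2M+1$.

Use singleton blocks. List $M$ groups of $M-1$ entries $-M$, with one entry $-\sqrt2$ between consecutive groups. The $M^2$ partial sums of this list are distinct modulo $M+1$. Lemma 10 then gives $N(a)=\Omega(nM^2)=\Omega(n\kappa^2)$.

## 4 Future Directions

For balanced directions, Theorem 6 determines $N(a)/n$ up to a polynomial, but it does not give the exact order. The factor $\lambda(\kappa)$ comes from Lemma 16, and we do not know whether it can be removed. The best exponent in the upper bound lies between 2 and 7.

When one sign is rare, Theorems 5 and 12 still give bounds, but we have no necessary and sufficient condition for a linear number of iterations. It would also be interesting to know whether the accelerated algorithm of [5] has the same hard directions.

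## References

[1] E. Artemova and C. Yu. Lower bounds on the discrete Newton's algorithm for the submodular line search problem. MIT SPUR+ paper, 2022.

[2] T. Bell, S. Chueluecha, and L. Warnke. Note on sunflowers. *Discrete Mathematics*, 344(7):112367, 2021.

[3] G. Birkhoff. Rings of sets. *Duke Mathematical Journal*, 3(3):443–454, 1937.

[4] R. Carpenter, C. Defant, and N. Kravitz. Sets with few subset sums. arXiv:2605.05498, 2026.

[5] D. Dadush, Z. K. Koh, B. Natura, and L. A. Végh. An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. arXiv:2004.08634, 2020.

[6] P. Erdős and A. Sárközy. Arithmetic progressions in subset sums. *Discrete Mathematics*, 102(3):249–264, 1992.

[7] M. X. Goemans, S. Gupta, and P. Jaillet. Discrete Newton's algorithm for parametric submodular function minimization. In *Integer Programming and Combinatorial Optimization*, pages 212–227. Springer, 2017.

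[8] D. J. Grynkiewicz. Representing sequence subsums as sumsets of near equal sized sets. arXiv:1910.11807, 2019.

[9] S. Gupta and A. Zhu. Faster parametric submodular function minimization by exploiting duality. arXiv:2603.08672, 2026.

[10] P. Kuang and Y. Wang. Graham's rearrangement conjecture in finite abelian groups. arXiv:2610.34424, 2026.

[11] M. B. Nathanson. *Additive Number Theory: Inverse Problems and the Geometry of Sumsets*, Chapter 4. Springer, 1996.

[12] T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, pages 429–478. Springer, 1998.

[13] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321, 1978.
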